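# A lower bound for clustering sparse proximity data: noise cancellation by local optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The running time of local optimization by ICM is studied for the invariant criterion with cascaded averages which Puzicha, Hofmann and Buhmann proposed for *sparse proximity data*. We construct two-cluster instances with $N$ objects on which ICM needs $2^{N^{\Omega(1)}}$ sweeps with high probability, although every dissimilarity carries independent Gaussian noise of inverse polynomial size. This holds for a uniformly random initial partition with sweeps in index order. It also holds for one initial partition, fixed before the noise, with sweeps in any order. Thus neither the start nor the moves have to be selected with knowledge of the noise: the descent itself measures the noise and cancels it to exponential precision. The same bound holds for single-flip optimization of cubic polynomials and of weighted Max-3SAT.

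*Keywords:* Clustering; Proximity data; Local search; Smoothed analysis; Lower bounds

## 1. Introduction

*Proximity based clustering* groups objects on the basis of pairwise comparisons. An optimization approach has to supply a cost function and an algorithm. Puzicha, Hofmann and Buhmann [1] derive their cost functions from *invariance* requirements, which replace sums of dissimilarities by averages. They optimize by annealing and by its zero temperature limit, the ICM algorithm [2], which is the fastest method in their experiments. They bound the work per sweep, but not the number of sweeps. We ask whether a polynomial bound on this number can be added.

Local search often takes exponential time in the worst case [3], but the examples require very precise data. *Smoothed analysis* [4] therefore adds a little noise to an arbitrary instance. Lloyd's algorithm then takes polynomial time [5], and so do single-site updates for $K$-means if the dimension and $K$ are fixed [6]. For the unnormalized graph partitioning criterion $\mathscr H^{\rm gp}$ of Ref. [1] with two clusters, ICM is the FLIP algorithm for Max-Cut, whose smoothed running time is quasi-polynomial [7]. More precisely, for independent weights in $[-1,1]$ with densities at most $\phi$, all executions end within $\phi N^{O(\sqrt{\log N})}$ moves with high probability [8].

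The closest lower bound is due to Michel and Scott [9]. For Max-Cut with three simultaneous flips they exhibit executions of length $2^{\Omega(\sqrt N)}$ on random weights. Their idea, which we adopt, is to cancel noise by random subset sums [10]. However, their executions are selected with knowledge of the weights, and they leave open what happens under specific pivot rules. Smoothed lower bounds for a specific rule are known for policy iteration [11], where products of probabilities supply exponentially small numbers. This resource is absent here, because the clustering costs are linear in the data.

We prove a stretched exponential lower bound for ICM with random initialization and cyclic sweeps (Section 2). The construction solves two problems: (i) a descent has to carry out a long computation with little loss of cost per step (Section 3), and (ii) it has to estimate the noise, although it only sees the signs of cost differences (Section 4). The two solutions are combined in a chain of processors, each of which helps to calibrate a successor that can run twice as long.

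## 2. Clustering of noisy proximity data

### 2.1. The criterion and the lower bound

Let symmetric dissimilarities $D_{ij}$ be given on the edges of a graph, and let $\mathscr N_i$ be the set of neighbors of object $i$. Let $M_{i\nu}\in\{0,1\}$ indicate that $i$ belongs to cluster $\nu$. For two clusters, the cascaded criterion in Eq. (14) of Ref. [1] is

$$\mathscr H=\mathscr H^{\rm pc1}_{II}=\sum_{\nu=1}^2\sum_{i=1}^N M_{i\nu}\frac{\sum_{j\in\mathscr N_i}M_{j\nu}D_{ij}}{\sum_{j\in\mathscr N_i}M_{j\nu}}. \tag{1}$$

An empty average is taken to be zero. The partitions visited in our runs have no empty averages, except during the first sweep from a random start.

**Definition 1** (ICM). A *sweep* visits every object once and moves it to the other cluster if this strictly lowers the cost. ICM repeats sweeps until one of them makes no move. The schedule is *cyclic* if every sweep follows the index order.

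**Theorem 1.** *There is a constant $C$ with the following property. For every large $n$ there are a graph with $N\le n^C$ objects and $O(N)$ edges, dissimilarities $D^0_{ij}\in[-1,1]$, a noise level $\sigma\ge n^{-C}$ and a partition $\mathbf M^0$. Add independent centered Gaussian noise of standard deviation $\sigma$ to each edge. Then each of the following holds for the criterion* (1) *with probability at least $1-e^{-n/4}$.*

(a) *From $\mathbf M^0$, ICM needs at least $2^n$ sweeps, whatever the order within each sweep.*

(b) *From a uniformly random partition, cyclic ICM needs at least $2^n$ sweeps.*

No bound that is polynomial or quasi-polynomial in $N$ and $1/\sigma$ is therefore possible. In view of Ref. [8], this separates the normalized criterion from $\mathscr H^{\rm gp}$. All proofs are given in the Appendix.

### 2.2. Reduction to cubic polynomials

The denominators in (1) create interactions of higher order. Consider a cubic polynomial $\Phi=\sum_{A\in\mathscr A}\Phi_A\prod_{u\in A}b_u$ in bits $b_u\in\{0,1\}$. Its *support* $\mathscr A$ is a family of non-empty sets of at most three bits. We require it to contain all singletons and to be closed under non-empty subsets. Coefficients may be zero.

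**Definition 2** (Perturbation). An *$s$-perturbation* of $\Phi$ adds a centered Gaussian $g_A$ of standard deviation at most $C_0|\mathscr A|s$ to each $\Phi_A$. For the maximal sets $A$ with $|A|\ge2$, the $g_A$ must be independent, with standard deviations in $[s,C_0s]$. Here $C_0$ is a sufficiently large absolute constant.

**Proposition 1.** *For every $\Phi$ there is an instance $\mathbf D^0$ with $N=O(|\mathscr A|)$ objects and $O(N)$ edges. It has one object per bit, and the other objects form adjacent pairs. Its dissimilarities equal $1$ within pairs and are $O(|\mathscr A|^2\max|\Phi_A|)$ in modulus elsewhere. Moreover:*

(i) *Fix a placement in which every pair is split between the clusters. Under noise of level $\sigma$, the cost as a function of the bits is a constant plus a $c_0\sigma$-perturbation of $\Phi$, where $c_0>0$ is absolute.*

(ii) *Suppose that all noisy dissimilarities are within $N^{-3}$ of $1$ inside pairs and of $0$ elsewhere. Once all pairs are split, none of their members moves. From any partition, visiting these members in a suitable fixed order splits all pairs, with an outcome that does not depend on the noise.*

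From now on $s=n^{-\gamma}$, where the constant $\gamma$ is chosen last and $n$ is large in terms of $\gamma$. We write *poly* for any bound $n^{O(1)}$ whose exponent **does not depend on $\gamma$**. Definition 1 applies to bits in the obvious way.

**Theorem 2.** *For sufficiently large $\gamma$ there is a cubic polynomial $\Phi$ with poly bits and coefficients of modulus at most poly, together with a state $b^0$ and $n$ distinguished reset bits, such that for every $s$-perturbation the following holds with probability at least $1-e^{-n/3}$. ICM needs at least $2^n$ sweeps from $b^0$ under all sweep orders, and so does cyclic ICM from every state in which some reset bit equals $1$.*

This also covers weighted Max-3SAT. Take all $2^{|A|}$ clauses on each $A\in\mathscr A$ with weight $1$, and add $\theta\Phi_A$ to the clause with only negative literals, for a small inverse polynomial $\theta$. The violated weight is a constant plus $\theta\Phi$. Independent Gaussian noise of level $\theta s/2$ on the clause weights induces an $s$-perturbation of $\Phi$.

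## 3. Computation by descent

That descent on a quadratic function can simulate computation is well known [3,12]. We need a version whose coefficients grow only *linearly* with the running time.

### 3.1. Programs

A *cell* consists of two bits $x,x'$, which are equal except while it is being written. A program acts on cells and on $F$ *external* bits.

**Definition 3** (Program). A program is a directed graph with $P$ nodes and no cycles of length at most two. A node may *guard* some bits at prescribed values. It may also do one of the following to bits that it does not guard.

- It may *write* a cell from a prescribed value $a$ to $\bar a=1-a$. It then has a unique predecessor, which guards both bits at $a$, and a unique successor, which guards both at $\bar a$.
- It may *push* some external bits to prescribed values. It then has a unique successor, which guards these values and does not push.

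A node has at most two successors. If it has two, they guard some bit at opposite values.

Each node $p$ has a bit $y_p$ which says whether it is *active*. An *execution* starts with one active node and consists of the following flips. A writing node, when it is the only active node, changes first $x$ and then $x'$. A bit pushed by an active node takes its prescribed value, unless an active node guards it. When a single node is active, a successor whose guards are satisfied becomes active, after which the old node becomes inactive. External bits that no active node guards or pushes are *free* and may change at any time.

Give each cell $c$ an integer weight $w_c\ge0$. The *gain* $\Delta_p$ is $w_c(\bar a-a)$ if $p$ writes $c$, and zero otherwise. Call the program *powered* if every simple directed cycle has total gain at least $P(F+4)$. An acyclic program is powered with zero weights.

**Proposition 2.** *For a powered program with poly nodes, cells and external bits, there is a quadratic polynomial $\Psi$ with integer coefficients of modulus at most $\mathrm{poly}\cdot(1+\max w_c)$ such that, throughout any execution,*

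1. *flips that continue the execution lower $\Psi$ by at least $1$,*
2. *flips of free external bits leave $\Psi$ unchanged,*
3. *all other flips raise $\Psi$ by at least $1$.*

*An external bit $b$ occurs only in monomials $y_pb$ where $p$ guards or pushes $b$.*

### 3.2. Exhaustive search

A *search of order $\ell$* receives $\ell$ numbers and a target, each with $O(n)$ binary digits, and returns a subset whose sum is closest to the target. For $0\le\ell\le n$, a Turing machine performs a search of order $\ell+1$ in poly space, using between $2^\ell$ and $\mathrm{poly}\cdot2^\ell$ steps.

To turn this machine into a program, store the tape in cells and use one acyclic block for each state and head position. After each block insert a copy of the usual increment routine for a shared binary counter, the *clock*. Give clock digit $j$ the weight $4P2^j$. Every path through an increment routine has gain exactly $4P$, and every cycle contains such a path. Since $F=0$, the program is powered. We let it begin with an empty node and end in a unique final node. Its polynomial $\Psi_\ell$ has poly bits and

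$$\text{coefficients of modulus at most }\mathrm{poly}\cdot2^\ell. \tag{2}$$

## 4. Calibration

### 4.1. Arrays of adjustable weights

**Definition 4** (Array). An array of order $\ell$, $0\le\ell\le n$, is a $k\times m$ table. Entry $X_{ij}$ is a *template value* $\tau_j$ plus an independent centered Gaussian of standard deviation in $[s,C_0s]$. The template values are

- *digits*: five copies each of $1$ and $-1$, and $\pm2^{-j}$ for $1\le j\le\lceil\log_2(1/s)\rceil$;
- *offsets*: $n^4$ copies of $js$ for every integer $|j|\le n^2$;
- $\ell$ *zeros*.

Thus $m=O(n^6)$. The number $k$ is the least power of two with $k\ge10^6m^2$.

Every entry has a *switch*, and $X(Q)$ denotes the sum of a set $Q$ of entries. Put $\varepsilon=2^{-\ell}s$. A row is *good* if every $t$ with $|t|\le ns$ is within $\varepsilon$ of the sum of one of its offset entries and a subset of its zero entries. An array is *regular* if at least half of its rows are good and all entries are within $C_0\sqrt n\,s$ of their template values.

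**Proposition 3.** *An array is regular with probability at least $1-\mathrm{poly}\cdot e^{-n/2}$.*

Suppose the array is regular and $Z$ is an estimate of $\lambda X$, where $|\lambda-1|=O(\sqrt n\,s)$. To *fit* a target $t\in[-5,5]$ in row $i$, take digits whose template values sum to within $s$ of $t$. Then add the offset and the subset of zeros which minimize $|Z(Q)-t|$ for the resulting set $Q$. This takes poly searches of order $\ell$.

The true sum of the $O(\log n)$ chosen digits is within $ns$ of $t/\lambda$. For a good row, some admissible $Q$ therefore has $|\lambda X(Q)-t|\le2\varepsilon$, and the fit satisfies

$$|Z(Q)-t|\le2\varepsilon+\sum_j|Z_{ij}-\lambda X_{ij}|. \tag{3}$$

### 4.2. Estimation from signs

Signs determine $X$ only up to a positive factor. We fix one column with template value $1$ and one with template value $-1$ as *reference columns*. The unit $\lambda$ is defined by requiring that the positive reference column of $\lambda X$ sums to $k$.

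**Proposition 4.** *Let $X$ be a regular array of order $\ell$, and let $X_0$ be an unknown number with $|X_0|\le\mathrm{poly}\cdot s$. A deterministic algorithm estimates $\lambda(X_0,X)$ with Euclidean error at most $\mathrm{poly}\cdot\varepsilon$. It uses poly time, poly searches of order $\ell$, and poly queries of the form "is $X_0+X(Q)<0$?".*

The algorithm is a relaxation method [13] whose thresholds follow the current estimate, as in adaptive one-bit sensing [14]. Here the thresholds must themselves be assembled from the imperfectly known entries. This is possible because a measurement uses long columns, whereas a threshold uses a single short row, whose error is much smaller.

### 4.3. Tunable processors

A *processor of order $\ell$* has poly bits $b_u$ and one array of order $\ell$ for every set $A$ of one or two of these bits. An entry with switch $x$ and template value $\tau$ contributes the monomial $\tau x\prod_{u\in A}b_u$ to $\Phi$. After perturbation, the terms which involve processor bits, and otherwise only switches, are $\sum_uh_ub_u+\sum_{u<v}J_{uv}b_ub_v$, where

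$$J_{uv}=g_{uv}+X^{uv}(Q_{uv}),\qquad h_u=g_u+X^u(Q_u)+\sum_{v\ne u}\sum_{x\in Q_{uv}}g_{ux}. \tag{4}$$

Here $Q_A$ is the set of switches turned on in the array $X^A$. A *probe* sets the switches and asks whether $h_u<0$, or whether $h_u+J_{uv}<0$.

**Proposition 5.** *Suppose all arrays of a processor are regular and all terms $g$ in* (4) *have modulus at most $\mathrm{poly}\cdot s$. Given target coefficients in $[-1,1]$, a deterministic algorithm finds switch settings for which all $\lambda h_u$ and $\lambda J_{uv}$ are within $\mathrm{poly}\cdot s2^{-\ell}$ of their targets, with one common $\lambda>0$. It uses poly time, poly probes and poly searches of order $\ell$.*

By (2), a precision of $2^{-\ell}/\mathrm{poly}$ suffices to run a search of order $\ell+1$. The factor $s$ pays for all polynomial overheads. Searches of one order thus calibrate a processor for the next order.

## 5. Conclusion

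Noise of inverse polynomial size and random initialization do not guarantee fast convergence of ICM for $\mathscr H^{\rm pc1}_{II}$, even with two clusters. The normalization that provides shift invariance also lets one object adjust the interaction between two others. This enables the algorithm to restore the precision which the noise has destroyed.

The instances are artificial and the constant $C$ is large, so the result limits possible guarantees without contradicting the experiments of Ref. [1]. The proof uses sweeps to detect that a bit has declined to move, and does not cover arbitrary pivot rules. The one-step criterion $\mathscr H^{\rm pc1}_I$, complete proximity matrices and positive temperatures are not treated.

## Appendix

**Proof of Proposition 1.** A *gadget* consists of two pairs $(t,t')$ and $(w,w')$. The four edges between the pairs have a common dissimilarity $\alpha$. Take one gadget with $\alpha=0$ and call its first pair $(o,o')$. A bit equals $1$ if its object lies in the cluster of $o$.

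Take a further gadget for each $A\in\mathscr A$. Join both $t$ and $t'$, by edges of dissimilarity zero, to the bits in $A$, and also to $o$ if $|A|$ is odd. Let $r\in\{2,4\}$ be the number of these neighbors, and let $c$ of them lie in the cluster of $o$. If all pairs are split, $t$ and $t'$ together contribute

$$\alpha\left(\frac1{1+c}+\frac1{1+r-c}\right)$$

to the noiseless cost. The terms of bits, of $w$-objects and of $o,o'$ are constant. The coefficient of $\prod_{u\in A}b_u$ in the displayed expression is $\alpha/3$, $2\alpha/3$ or $\alpha/5$ for $|A|=1,2,3$. Choosing the values $\alpha$ in order of decreasing $|A|$ therefore realizes $\Phi$ with the stated bound.

With noise, a gadget still depends only on its own bits, and the term of a bit object depends only on that bit. All coefficients are linear in $\mathbf D$. For a maximal $A$ with $|A|\ge2$, the coefficient is a non-zero linear form in the edges of its own gadget, and by symmetry its variance depends only on $|A|$ and $\sigma$. Different gadgets have disjoint edge sets. Every other coefficient receives $O(|\mathscr A|)$ contributions of standard deviation $O(\sigma)$. This proves (i).

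For (ii), let $\mathscr H'$ be the cost with dissimilarity $1$ within pairs and $0$ elsewhere. Then $|\mathscr H-\mathscr H'|\le N^{-2}$. Only unsplit pairs contribute to $\mathscr H'$, each at least $2/N$. Hence no pair member moves once all pairs are split.

From an arbitrary partition, visit first all $w$-objects, then $o'$, then the $t$-objects of the other gadgets, and finally $o$. An unsplit pair $(w,w')$ contributes at least $2/3$. Splitting it raises the terms of $t$ and $t'$ by at most $2(1/2-1/3)=1/3$. So these pairs become or remain split. Each subsequent visit before that of $o$ affects only the contribution of the visited pair, which is therefore split as well. Then $o$ stays in place. All these decisions are determined by $\mathscr H'$. □

**Proof of Proposition 2.** Put $L=2+2\max w_c$ and

$$\Psi=\sum_c\big(L[x_c\ne x_c']-w_cx_c\big)+\sum_py_pf_p+T(y).$$

The affine function $f_p$ charges a large number $\Lambda$ for each violated guard of $p$, and $1$ for each pushed bit with the wrong value.

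If $p$ writes $c$, then $f_p$ also contains an affine function of $(x_c,x_c')$ that vanishes at $(a,a)$. Choose it so that, together with the term of cell $c$, it falls by $1$ at each of the steps $(a,a)\to(\bar a,a)\to(\bar a,\bar a)$. Its coefficients are $O(L)$ and its final value is $d_p=\Delta_p-2$. The remaining state $(a,\bar a)$ lies $2L-1$ above $(a,a)$. For other nodes put $d_p=0$.

Give an edge $p\to q$ the length $d_p-F-2$. Since the program is powered, there is no negative cycle. Let $\pi_q$ be the least length of a possibly empty walk ending in $q$. Then $|\pi_q|=O(P(L+F))$, and

$$\pi_q\le\pi_p+d_p-F-2\qquad\text{for every edge }p\to q. \tag{A.1}$$

A quadratic polynomial $T$ can be prescribed freely on active sets of size at most two. Put

$$T(\{p\})=\pi_p,\qquad T(\{p,q\})=\pi_q+1-d_p\quad\text{for }p\to q,$$

and give the empty set and all other pairs the value $\Lambda$. For three active nodes, $T$ is the sum of the three pair values, minus the three singleton values, plus $T(\emptyset)$. It is therefore at least $\Lambda-O(P(L+F))$. Take $\Lambda$ to be a large constant multiple of $P(L+F)$. Then any flip raises $\Psi$ if it violates an active guard, activates a node with a violated guard, or produces an active set other than a node or an edge.

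Consider the remaining flips of node bits. If $p$ is active alone and the guards of its successor $q$ hold, then any write of $p$ is complete. Activating $q$ changes $\Psi$ by at most $\pi_q+1-d_p-\pi_p+F\le-1$, by (A.1). Deactivating $p$ afterwards changes it by at most $-1$. Both bounds hold for all values of the unguarded external bits, so the reverse flips raise $\Psi$. The second bound also shows that activating any predecessor of the current node raises $\Psi$. For a writing predecessor this uses the fact that the current node guards the written value.

A flip in a cell that no active node writes costs at least $L-w_c\ge1$. Flips during a write were treated above. Unguarded pushed bits change $\Psi$ by $1$ in the required direction, and free bits do not change it. □

**Proof of Proposition 3.** Consider the $2^\ell$ subset sums of the zero entries in one row. Two different subsets have sums within $\varepsilon$ of each other with probability at most $\varepsilon/s=2^{-\ell}$. By Markov's inequality, with probability at least $4/5-o(1)$ there are at most $5\cdot2^\ell$ such ordered pairs, and all sums have modulus at most $n^2s/3$. Condition on values with these properties.

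Place an interval of length $\varepsilon$ centered at each sum. Let $f$ be the sum of their indicator functions and $U$ their union. Then $\int f=s$ and $\int f^2\le6s$, so $|U|\ge s/6$ by the Cauchy–Schwarz inequality. Hence some interval $I$ of length $s$ satisfies $|U\cap I|\ge s/(6n^2)$.

Let $t\in[-ns,ns]$ be a multiple of $\varepsilon$. The interval $t-I$ contains the template value of an offset. Each of the $n^4$ entries with that value falls into $t-(U\cap I)$ independently with probability $\Omega(n^{-2})$. They all miss with probability $e^{-\Omega(n^2)}$. There are $O(n2^n)$ such points $t$, so with probability $1-o(1)$ all are approximated within $\varepsilon/2$, and the row is good.

The rows are thus good independently with probability at least $3/4$. By Hoeffding's inequality, at least half are good with probability at least $1-e^{-k/8}$. Finally, each entry violates the deviation bound with probability at most $2e^{-n/2}$. □

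For the next proof, index the coordinates of a $k\times k$ Sylvester–Hadamard matrix by the rows of the array. To *balance* a set of $r$ entries of column $j$, add the first $\lfloor r|\tau_j|\rfloor$ entries of the reference column of opposite sign. The *patterns* are the empty set and the balanced versions of the following sets: each full column, and both halves into which each non-constant Hadamard vector divides each column. There are poly patterns. Each has template sum in $[-1,1]$ and at most two entries in any row.

**Lemma A.1.** *Let $e$ consist of a number $e_0$ and a $k\times m$ table whose positive reference column sums to zero. Put $\mu=\max_S|e_0+e(S)|$, where $S$ ranges over the patterns. Then $\|e\|\le11\sqrt m\,\mu$.*

**Proof.** The empty pattern gives $|e_0|\le\mu$. Let $e_j$ be column $j$, with mean $\bar e_j$. Two complementary halves are balanced by the same entries. Subtracting their patterns gives $|\langle\chi,e_j\rangle|\le2\mu$ for each non-constant Hadamard vector $\chi$. By Parseval's identity, $\|e_j-\bar e_j\mathbf 1\|\le2\mu$.

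The pattern of the full column now gives

$$|k\bar e_j+\beta\bar e_{\rm ref}|\le2\mu+2\sqrt k\,\mu\le4\sqrt k\,\mu,$$

where $\beta\le k$ is the number of balancing entries. The positive reference column has mean zero, so the negative one has mean at most $4\mu/\sqrt k$ in modulus. It follows that $|\bar e_j|\le8\mu/\sqrt k$ for all $j$. Thus $\|e_j\|\le10\mu$, which proves the claim. □

**Proof of Proposition 4.** Write $Y=\lambda(X_0,X)$. Initialize $Z$ with the template and $Z_0=0$, and put $e=Z-Y$. Initially $\|e\|\le\mathrm{poly}\cdot s$.

In one iteration, consider all patterns $S$, all rows $i$, and all $t=\pm2^{-j}$ with $1\le j\le2n$. Delete the entries of row $i$ from $S$, obtaining $S'$. Fit the target $t-Z_0-Z(S')$ in row $i$, and query the union $Q$ of the fit and $S'$. Call $Q$ a *violation* of size $|Z_0+Z(Q)|$ if the sign of this number disagrees with the answer.

If there is a violation, choose a largest one and project $Z$ orthogonally onto the hyperplane $Z_0+Z(Q)=0$. Then project onto the hyperplane on which the positive reference column sums to $k$. The first hyperplane separates $Z$ from $Y$, and the second contains $Y$. Hence a violation of size $v$ lowers $\|e\|^2$ by at least $v^2/(km+1)$. In particular $\|e\|$ never increases, and for large $\gamma$ all targets lie in $[-5,5]$.

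Let $\mu$ be as in Lemma A.1, and suppose $\mu\ge40\varepsilon$. Among the at least $k/2$ good rows there is a row $i$ with

$$\sum_j|e_{ij}|\le\sqrt{2m/k}\,\|e\|\le\mu/20.$$

Choose a pattern with $e_0+e(S)=\mu$; the case $-\mu$ is symmetric. Since $40\cdot2^{-2n}\le\mu\le1$, one of the values $t$ lies in $(\mu/4,\mu/2]$. By (3), the corresponding query satisfies $|Z_0+Z(Q)-t|\le\mu/10$. As $Q$ differs from $S$ only in row $i$,

$$Z_0+Z(Q)\ge\frac\mu7,\qquad Y_0+Y(Q)\le\frac\mu2+\frac\mu{10}-\mu+\frac\mu{20}<0.$$

So there is a violation of size at least $\mu/7$, and by Lemma A.1 the iteration multiplies $\|e\|^2$ by at most $1-1/\mathrm{poly}$. If instead $\mu<40\varepsilon$, then already $\|e\|\le440\sqrt m\,\varepsilon$. A fixed poly number of iterations therefore suffices.

To keep the numbers short, round $Z$ to multiples of $2^{-3n}$ before each iteration, preserving the sum of the reference column. The resulting errors total $\mathrm{poly}\cdot2^{-3n}$, which is less than $\varepsilon$. □

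**Proof of Proposition 5.** Turn off all switches of the arrays $X^{uv}$. For each $u$, apply Proposition 4 to $X^u$ with $X_0=g_u$, and call the resulting unit $\lambda_u$. By fitting in every row and taking the best fit, we can now set $\lambda_u(g_u+X^u(Q_u))$ to any value in $[-3,3]$, with error $\varepsilon'=\mathrm{poly}\cdot\varepsilon$.

Suppose a probe contains a further summand $q$ with $|\lambda_uq|\le2$. Bisection over the value just described determines $\lambda_uq$ within $2\varepsilon'$ in $O(n)$ probes, since a comparison can be wrong only within $\varepsilon'$ of its threshold. By (4), with at most one switch $x$ of $X^{uv}$ turned on, we can measure

$$g_{uv},\qquad g_{ux},\qquad g_{uv}+g_{ux}+X^{uv}_x.$$

This gives all constants in $h_u$ and $J_{uv}$, in the unit $\lambda_u$, with error $\mathrm{poly}\cdot\varepsilon$.

For $u\ne1$, an entry of $X^{1u}$ with template value $1$ has been measured in both units $\lambda_1$ and $\lambda_u$. The quotient gives $\lambda_1/\lambda_u$ with error $\mathrm{poly}\cdot\varepsilon$. We may therefore convert all estimates to the unit $\lambda=\lambda_1$.

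Now choose each $Q_{uv}$ to fit its target, again taking the best row. This fixes the last sum in (4), which is known to within $\mathrm{poly}\cdot\varepsilon$ and has modulus at most $\mathrm{poly}\cdot s\le1$. Finally choose each $Q_u$ to fit the remaining target. Inequality (3) gives the stated error. □

**Proof of Theorem 2.** For each $0\le\ell\le n$ take a processor of order $\ell$ on its own copy of the bits of $\Psi_\ell$. A further program, the *controller*, has all processor bits as its external bits. Each switch is the first bit of one of its cells.

For $\ell=0,\dots,n$, the controller applies Proposition 5 to processor $\ell$. The target is $\Psi_\ell$ divided by the largest modulus of its coefficients. Searches of order $\ell\ge1$ are delegated to processor $\ell-1$, and searches of order zero are trivial. At the end the controller calls processor $n$ once. Probes and calls are implemented as follows.

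*Probe.* Write the switches. Push all bits of the processor to zero, except that $b_v$ is pushed to one if $h_u+J_{uv}$ is requested. Then pass through nodes which guard all these bits except $b_u$, and meanwhile write a spare cell three times. Finally branch on $b_u$.

*Call.* Push the processor to its initial state. While guarding its node bits, push its input cells to the required values one at a time. Then enter a node without guards or pushes, whose only successor guards the processor's final node bit at $1$. Afterwards read the output by branching.

Apart from these operations, of which there are poly variants, the controller performs a deterministic computation of poly length. It can be unrolled into an acyclic program of poly size. Let $\Psi$ be its polynomial, and let $\Phi^{\rm arr}$ be the sum of all array monomials. In the state $b^0$, the controller is in its initial state and all other bits are zero. With reset bits $r_1,\dots,r_n$, put

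$$\Phi=\Phi^{\rm arr}+B_1\Psi+B_2\sum_{i=1}^nr_i\Big(1+\sum_u[b_u\ne b_u^0]\Big),$$

where $u$ ranges over all non-reset bits. Let $B_1$ exceed by $2$ the sum of the absolute coefficients of $\Phi^{\rm arr}$. Let $B_2$ exceed by $2$ the corresponding sum for $\Phi^{\rm arr}+B_1\Psi$. Both are at most poly.

The support consists of all monomials mentioned, including array monomials with template value zero, and their subsets. All array monomials are maximal, so the perturbation produces arrays as in Definition 4. By Proposition 3 and Gaussian tail bounds, with probability at least $1-e^{-n/3}$ all arrays are regular and $\sum_A|g_A|\le\mathrm{poly}\cdot s\le1$. Assume this from now on.

Start from $b^0$. The reset bits remain zero. By the choice of $B_1$ and Proposition 2, every move is either a flip of the controller's execution or a flip of a free processor bit. Since each sweep visits every bit, the controller advances whenever its guards permit. The cost of flipping a free processor bit is given exactly by (4), because every other monomial containing it also contains an inactive controller node or a reset bit. In particular, moves in idle processors affect neither the controller nor the processor in use.

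In a probe, the first bit of the spare cell flips in three different sweeps. A complete sweep therefore takes place while $b_u$ is free and the rest of its processor is fixed. Hence $b_u$ ends at $1$ exactly if the probed quantity is negative, and every probe is answered correctly.

Suppose inductively that searches of order $\ell$ are answered correctly. After processor $\ell$ has been calibrated, $\lambda$ times the cost of any flip of one of its free bits differs from the target value by at most $\mathrm{poly}\cdot s2^{-\ell}$. By (2) and Proposition 2, the target value has modulus at least $2^{-\ell}/\mathrm{poly}$ throughout an execution. The same margin protects the cells that are not being pushed while the input is loaded. For a sufficiently large constant $\gamma$, the error is smaller than this margin for every $\ell$. The switches of this processor are never changed again, so every call performs a search of order $\ell+1$ correctly. This completes the induction.

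The last call increments its clock at least $2^n$ times. The lowest clock bit flips at most once per sweep, which proves the first assertion.

For the second assertion, number the reset bits last. If one of them equals $1$, the first cyclic sweep sets every non-reset bit to its value in $b^0$, by the choice of $B_2$. It then sets all reset bits to zero. The second sweep starts from $b^0$. □

**Proof of Theorem 1.** Apply Proposition 1 to $\theta\Phi$, with $\Phi$ from Theorem 2, and put $\sigma=\theta s/c_0$. For a sufficiently small inverse polynomial $\theta$, the hypothesis of Proposition 1(ii) holds with probability at least $1-\mathrm{poly}\cdot e^{-n/2}$.

For (a), let $\mathbf M^0$ split all pairs and encode $b^0$. The pairs stay fixed, and the bits move according to an $s$-perturbation of $\Phi$. Theorem 2 applies.

For (b), number the pair members first, in the order of Proposition 1(ii), and then the bits in the order of Theorem 2. Condition on the initial partition. It determines the placement of the pairs after their first visits, so Proposition 1(i) applies to that fixed placement. The object $o$ does not move, and hence some reset bit initially equals $1$ for all but a fraction $2^{-n}$ of the partitions. Theorem 2 applies again. In both cases the failure probabilities sum to less than $e^{-n/4}$. □

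## References

[1] J. Puzicha, T. Hofmann, J.M. Buhmann, A theory of proximity based clustering: structure detection by optimization, Pattern Recognition 33 (2000) 617–634.

[2] J. Besag, On the statistical analysis of dirty pictures, J. Roy. Statist. Soc. Ser. B 48 (1986) 259–302.

[3] A. Schäffer, M. Yannakakis, Simple local search problems that are hard to solve, SIAM J. Comput. 20 (1991) 56–87.

[4] D. Spielman, S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, J. ACM 51 (2004) 385–463.

[5] D. Arthur, B. Manthey, H. Röglin, Smoothed analysis of the k-means method, J. ACM 58 (5) (2011).

[6] B. Manthey, J. van Rhijn, Worst-case and smoothed analysis of the Hartigan–Wong method for k-means clustering, in: Proceedings of STACS, 2024, arXiv:2309.10368.

[7] M. Etscheid, H. Röglin, Smoothed analysis of local search for the maximum-cut problem, ACM Trans. Algorithms 13 (2) (2017).

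[8] X. Chen, C. Guo, E. Vlatakis-Gkaragkounis, M. Yannakakis, X. Zhang, Smoothed complexity of local Max-Cut and binary Max-CSP, in: Proceedings of STOC, 2020.

[9] L. Michel, A. Scott, Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut, arXiv:2310.19594.

[10] G. Lueker, Exponentially small bounds on the expected optimum of the partition and subset sum problems, Random Structures Algorithms 12 (1998) 51–62.

[11] M. Christ, M. Yannakakis, The smoothed complexity of policy iteration for Markov decision processes, in: Proceedings of STOC, 2023.

[12] P. Orponen, The computational power of discrete Hopfield nets with hidden units, Neural Comput. 8 (1996) 403–415.

[13] T. Motzkin, I. Schoenberg, The relaxation method for linear inequalities, Canad. J. Math. 6 (1954) 393–404.

[14] R. Baraniuk, S. Foucart, D. Needell, Y. Plan, M. Wootters, Exponential decay of reconstruction error from binary measurements of sparse signals, IEEE Trans. Inform. Theory 63 (6) (2017) 3368–3385.
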